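# Lower Bounds for Trust Region Algorithms with the Radius Scaled by the Gradient Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Fan and Yuan takes the trust region radius to be $\Delta_k=\mu_k\|g_k\|$. We study it at isolated minimizers with growth of order $p$, where $p=2$ is the nonsingular case. For every $p>2$ we construct a $C^2$ function of two variables and an open set of starting points with the following property. With exact Hessians and exact subproblem solutions, the traditional algorithm reaches $\|g_k\|\le\varepsilon$ in $\Theta(\log(1/\varepsilon))$ iterations, while the Fan–Yuan algorithm needs $\Theta(\log^2(1/\varepsilon))$. The lower bound holds for every monotone method with $\Delta_k=\mu_k\|g_k\|^\alpha$, $\alpha>0$, and $\mu_{k+1}/\mu_k$ bounded above. On this function, a nondecreasing scaling $\omega(\|g_k\|)$ permits linear convergence if and only if $\omega(y)/\omega(y^2)$ is bounded near zero. We also show that, along iterates converging to a minimizer of order $p$, the Fan–Yuan radius converges to zero if $p<4$ and is bounded if $p=4$. It need not converge to zero if $p=4$, and it can be unbounded for every $p>4$.

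**Keywords:** trust region algorithm, trust region radius, singular minimizer, lower bound.

## 1 Introduction

Consider the unconstrained optimization problem

$$\min_{x\in R^n} f(x). \tag{1.1}$$

Write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. Given a symmetric matrix $B_k$ and a radius $\Delta_k$, a trust region algorithm obtains its trial step $d_k$ from

$$\min_{d\in R^n}\ g_k^Td+\tfrac12d^TB_kd\qquad \text{s.t.}\quad \|d\|\le\Delta_k, \tag{1.2}$$

where the norm is Euclidean. Put

$$Pred_k=-g_k^Td_k-\tfrac12d_k^TB_kd_k,\qquad Ared_k=f_k-f(x_k+d_k),\qquad r_k=\frac{Ared_k}{Pred_k}.$$

The traditional algorithm sets

$$x_{k+1}=\begin{cases}x_k+d_k&\text{if } r_k>c_0,\\ x_k&\text{otherwise,}\end{cases} \tag{1.3}$$

$$\Delta_{k+1}\in\begin{cases}[c_3\|d_k\|,\,c_4\Delta_k]&\text{if } r_k\le c_2,\\ [\Delta_k,\,c_1\Delta_k]&\text{otherwise,}\end{cases} \tag{1.4}$$

with $0\le c_0\le c_2<1$ and $0<c_3<c_4<1<c_1$.

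Fan and Yuan [4] replaced (1.4) by $\Delta_k=\mu_k\|g_k\|$ and let the ratio control the multiplier $\mu_k$. They proved global convergence. At a minimizer with positive definite Hessian, under the Dennis–Moré condition, they also proved that $\mu_k$ is bounded, so that $\Delta_k\to0$, and that the convergence is superlinear. The rule has since been extended to $\Delta_k=\mu_k\|g_k\|^\alpha$ and to other updates of $\mu_k$, see [3, 13, 14]. Such rules have the same $O(\varepsilon^{-2})$ complexity bound as the traditional one [2, 5, 10]. Slow examples such as the trust region example in [1] consist of accepted Newton steps, and their slowness is not caused by the radius.

The closest work is that of Rieussec and Bastin [11, 12]. For a capped multiplier and bounded $B_k$ they prove $\sum\Delta_k^2<\infty$. They show that a cap can keep the constraint active forever and can delay the escape from a flat region, and they recommend the uncapped rule among those tied to the gradient. Their results on $\Delta_k\to0$ do not cover that rule, whose radius they find to stay away from zero on $e^{-x}$, a function with no minimizer. Their local rate, at a nonsingular minimizer, is the same for all rules that make the constraint inactive. Singular Hessians are treated in [9], for the traditional rule with truncated conjugate gradient steps, under the Polyak–Łojasiewicz condition.

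We ask whether, at an isolated singular minimizer, the uncapped rule still drives the radius to zero and still converges as fast as the traditional rule. Both answers are negative.

In Section 2 we bound the radius in terms of the order of growth of $f$. In Section 3 we construct a family of functions and describe the trial steps on them. Section 4 contains the main result: on one such function the traditional algorithm converges linearly, while no monotone method with $\Delta_k=\mu_k\|g_k\|^\alpha$ and bounded $\mu_{k+1}/\mu_k$ does. Here the Hessians are exact, and the starting points lie in a specified open set. Finally, in Section 5, we show that the bound of Section 2 is attained, and we give a quartic polynomial on which the radius does not converge to zero.

## 2 The algorithm and the size of the radius

We call a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ a *gauge*. The algorithm of [4], with expansion factor $c_6>1$, is the case $\omega(y)=y$ of the following one.

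**Algorithm 2.1.** *(Trust region algorithm with gauge $\omega$)*

*Step 1* Choose $x_1$, $\mu_1>0$, $0\le c_0<c_2<1$ and $0<c_5<1<c_6$. Set $k:=1$.

*Step 2* Stop if $g_k=0$. Otherwise put $\Delta_k=\mu_k\,\omega(\|g_k\|)$, choose $B_k$, and obtain $d_k$ from (1.2).

*Step 3* Define $x_{k+1}$ by (1.3), and put

$$\mu_{k+1}=\begin{cases}c_5\mu_k&\text{if } r_k<c_2,\\ c_6\mu_k&\text{if } r_k\ge c_2\text{ and }\|d_k\|>\frac12\Delta_k,\\ \mu_k&\text{otherwise.}\end{cases} \tag{2.1}$$

*Step 4* Increase $k$ by one and return to Step 2.

We call a gauge *slow* if

$$\sup_{0<y\le1}\ \omega(y)/\omega(y^2)<\infty. \tag{2.2}$$

For example, $1/\log(2+1/y)$ is slow, and no positive power of $y$ is slow.

Throughout, $c$ and $C$ without subscripts denote positive constants that may change from line to line. They never depend on the iteration, or on the stage defined in Section 3.

Let $x^*$ be a local minimizer, normalized by $f(x^*)=0$. We say that it has *order* $p\ge2$ if, in a neighbourhood of $x^*$, $g$ is Lipschitz continuous and

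$$f(x)\ge c\|x-x^*\|^p,\qquad \|g(x)\|\ge c\,f(x)^{1-1/p}. \tag{2.3}$$

A minimizer with positive definite Hessian has order 2. Every isolated minimizer of an analytic function has some finite order, by the Łojasiewicz inequalities [6]. The next proof extends the argument by which $\mu_k$ is bounded in [4, Theorem 4.1].

**Theorem 2.1.** *Let Algorithm 2.1 generate an infinite sequence converging to a minimizer of order $p$. The matrices $B_k$ may be arbitrary, and $d_k$ may be any feasible step with $Pred_k>0$.*

*(i) If $\omega(y)=y$, then*

$$\Delta_k=O\big(f_k^{\,2/p-1/2}\big). \tag{2.4}$$

*In particular, $\Delta_k\to0$ if $p<4$, and $\{\Delta_k\}$ is bounded if $p=4$.*

*(ii) If $\omega$ is slow and $\omega(y)\to0$ as $y\to0$, then $\Delta_k\to0$ for every $p$.*

*Proof.* Let $L$ be the Lipschitz constant of $g$. Near $x^*$ we have $0\le f(x-g/L)\le f(x)-\|g\|^2/(2L)$. After dropping finitely many iterations, we may therefore assume that (2.3) and $\|g_k\|\le Cf_k^{1/2}$ hold at every iterate.

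If the multiplier increases at iteration $i$, the step is accepted, so

$$\tfrac12\Delta_i<\|d_i\|\le\|x_i-x^*\|+\|x_{i+1}-x^*\|\le Cf_i^{1/p}.$$

Thus for each $k$ either $\mu_k\le\mu_1$, or

$$\mu_k\le c_6\mu_i\le Cf_i^{1/p}/\omega(\|g_i\|), \tag{2.5}$$

where $i<k$ is the last iteration with an increase.

For $\omega(y)=y$, this and (2.3) give $\mu_k\le Cf_k^{2/p-1}$ in both cases, because $f_k$ is nonincreasing and $p\ge2$. Multiplying by $\|g_k\|\le Cf_k^{1/2}$ proves (i).

Statement (ii) is clear if there are finitely many increases. Otherwise $i\to\infty$ as $k\to\infty$. For large $k$ we then have $\|g_k\|\le f_i^{1/4}$ and $\|g_i\|\ge f_i$. Hence (2.5) and (2.2) give

$$\Delta_k\le Cf_i^{1/p}\,\omega(f_i^{1/4})/\omega(f_i)\le Cf_i^{1/p}\to0. \qquad\square$$

## 3 The test functions and the trial steps

Our functions have a narrow valley in which straight pieces alternate with pairs of bends. At distance about $s$ from the minimizer, the gradient at the iterates falls to order $s^{p-1}$ on a straight piece and rises to order $s^{p/2}$ in a bend. Fast progress on a straight piece therefore needs a large multiplier.

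A method might keep its multiplier large and pass the bends by interior Newton steps. We shape the bends so that this is impossible. The first bend must be visited but hardly shortens the Newton step, and the second bend makes that step increase $f$.

Fix $p>2$ and put

$$m=\frac p2>1,\qquad q=\Big(\frac{p-2}{p-1}\Big)^{1/4},\qquad \tau=q^{14},\qquad \delta=\frac{q^7-q^8}2,\qquad \psi(v)=\frac{|v|^p}p.$$

Note that $\psi'(v)/\psi''(v)=(1-q^4)v$ for $v>0$.

Fix a $C^\infty$ function $\chi$ that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. For a parameter $\Lambda>0$ we use the standard logarithmic cutoff

$$\sigma(\xi)=\chi\big(1+\Lambda^{-1}\log(\xi/\delta)\big)\quad(\xi>0),\qquad \sigma(\xi)=0\quad(\xi\le0).$$

Then $\sigma'$ is smooth, nonnegative and supported in $(0,\delta]$. It has integral one, and

$$\xi\sigma'(\xi)\le\max\chi'/\Lambda. \tag{3.1}$$

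For a second parameter $J>0$, define an even function $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and

$$\begin{aligned}\varphi''(v)&=J\big[\sigma'(q^6-v)+\sigma'(q^7-v)\big]&&(\tau<v\le1),\\ \varphi''(\tau v)&=\tau^{m-2}\varphi''(v)&&(v>0).\end{aligned} \tag{3.2}$$

Since $m>1$, $\varphi''$ is integrable at zero. The function $\varphi$ is convex, smooth for $v\ne0$, and satisfies $\varphi(\tau v)=\tau^m\varphi(v)$. In particular $\varphi^{(i)}(v)=O(|v|^{m-i})$.

For $x=(u,v)\in R^2$ let $\Phi(x)=\chi(2-u^2/v^2)\varphi(v)$, with $\Phi(u,0)=0$, and define

$$f(x)=\tfrac12\big(u-\Phi(x)\big)^2+\psi(v). \tag{3.3}$$

The factor $\chi$ in $\Phi$ serves only to make $f$ smooth across the line $v=0$.

**Lemma 3.1.** *The function (3.3) is of class $C^\ell$ for every integer $\ell<1+p/2$, hence at least $C^2$. Its Hessian is locally Lipschitz if $p\ge4$. The origin is its unique global minimizer and has order $p$.*

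*Proof.* The function $\Phi$ is smooth away from the origin, and $\Phi(\tau x)=\tau^m\Phi(x)$. So the derivatives of order $i$ of $u\Phi$ and $\Phi^2$ are $O(\|x\|^{m+1-i})$ as $x\to0$. This gives the smoothness. Also $f\ge0$, with equality only at the origin.

Let $E=u-\Phi$. Then $|v|\le Cf^{1/p}$ and $|u|\le|E|+C|v|^m\le Cf^{1/2}$, which gives the first inequality in (2.3). Since $\nabla\Phi\to0$ at the origin, near it we have $|E|\le2\|g\|$ and $|v|^{p-1}\le2\|g\|$. This gives the second. □

All iterates and trial points below lie in the cone $|u|<v$. There

$$f=\tfrac12e^2+\psi(v),\qquad e=u-\varphi(v),\qquad g=(e,\ \psi'-e\varphi')^T,$$

and for $d=(d_u,d_v)$,

$$d^T\nabla^2f\,d=(d_u-\varphi'd_v)^2+h\,d_v^2,\qquad h=\psi''-e\varphi''. \tag{3.4}$$

For $0<b\le a$ define

$$D(a,b)=\varphi(b)-\varphi(a)+\varphi'(a)(a-b)=\int_b^a(y-b)\varphi''(y)\,dy\ \ge0.$$

The integral form shows that

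$$D(a,b)+D(b,b')\le D(a,b')\qquad(b'\le b\le a). \tag{3.5}$$

Put $s_j=\tau^j$. We say that iteration $k$ is in *stage* $j$ if $\tau s_j<v_k\le s_j$, and we write $s$ for $s_j$ when the stage is clear. In this range $\varphi''$ vanishes outside the two *bends*

$$[(q^6-\delta)s,\ q^6s]\qquad\text{and}\qquad[(q^7-\delta)s,\ q^7s].$$

Its integral over each bend is $Js^{m-1}$. On $[q^{20}s,q^8s]$ the function $\varphi$ is affine.

Fix a compact interval $I\subset(q^6-\delta,q^6)$ of positive length on which $\sigma'(q^6-y)>0$ and $\sigma(q^6-y)\le\frac12$. Then $\varphi''\ge cs^{m-2}$ on $sI$. If at most $N$ intervals cover $sI$, one of them, say $[b,a]$, meets $sI$ in length at least $s|I|/N$. For this interval

$$D(a,b)\ge cs^m/N^2. \tag{3.6}$$

In the next two lemmas the constants, and the meaning of "sufficiently large", depend only on $f$.

**Lemma 3.2.** *Let $j$ be sufficiently large, and let $x=(u,v)$ satisfy*

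$$\tau s<v\le s,\qquad -(2J+1)s^m\le e\le s^{p-1}. \tag{3.7}$$

*Then $B=\nabla^2f(x)$ is positive definite, $cs^p\le f(x)\le Cs^p$, and*

$$c(|e|+s^{p-1})\le\|g\|\le C(|e|+s^{p-1}),\qquad s^p\le\|g\|\le s. \tag{3.8}$$

*For $\lambda\ge0$ write $d(\lambda)=-(B+\lambda I)^{-1}g=(z,-t)$ and $\beta=\lambda/(1+\lambda)$. The following hold uniformly in $\lambda$.*

*(i) We have $0<t\le(1-q^5)v$, $\|d(\lambda)\|\le s$ and $\|d(\lambda)\|^2\le Cst$. If $\lambda=0$, then $t=\psi'/h\ge cs$.*

*(ii) The value of $e$ at $x+d(\lambda)$ is*

$$e^+=\beta e+(1-\beta)\gamma-D(v,v-t), \tag{3.9}$$

*where $0\le\gamma\le Cs^{p+m-2}\le s^{p-1}$ and $\beta\le(1+c\,t\,s^{1-p})^{-1}$.*

*(iii) The ratio of actual to predicted reduction is at least $1-\kappa t/s$. Here $\kappa=C_0J(1+J)$, and $C_0$ depends only on $p$, $\chi$ and $\Lambda$.*

*Proof.* Since $|u|\le Cs^m$, the point $x$ lies in the cone. By (3.7),

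$$(1-Cs^{m-1})\psi''\le h\le Cs^{p-2},\qquad 0\le\varphi'\le Cs^{m-1}\le1,\qquad \varphi'|e|\le Cs^{p-1}. \tag{3.10}$$

So $B$ is positive definite by (3.4). The bounds on $f$ are immediate. The bounds (3.8) follow from the formula for $g$, which gives $|e|\le\|g\|$ and $\psi'\le2\|g\|$.

Put $w=e+z+\varphi't$. The system $(B+\lambda I)d=-g$ reads

$$w+\lambda z=0,\qquad \psi'-\varphi'w-(h+\lambda)t=0.$$

Hence

$$w=\beta(e+\varphi't),\qquad z=-\frac{e+\varphi't}{1+\lambda},\qquad (h+\lambda+\beta\varphi'^2)\,t=\psi'-\beta\varphi'e. \tag{3.11}$$

By (3.7) and (3.10), the last right-hand side lies between $\psi'/2$ and $Cs^{p-1}$. As $\beta\le\lambda$, we obtain $t>0$ and

$$\lambda t\le Cs^{p-1},\qquad (h+2\lambda)t\ge\tfrac12\psi',\qquad t\le\psi'/h+\varphi'|e|. \tag{3.12}$$

The last inequality gives $t\le(1-q^4+o(1))v\le(1-q^5)v$. Thus $|z|\le Cs^m/(1+\lambda)$. It follows that $\|d(\lambda)\|\le s$ and that the trial point lies in the cone. The middle inequality gives $t\ge cs^{2m-1}/(1+\lambda)$, so $z^2\le Cst$. This proves (i), the case $\lambda=0$ being read from (3.11) and (3.10).

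By the definition of $D=D(v,v-t)$ we have $e^+=w-D$. Moreover $w=\beta e+(1-\beta)\gamma$ with $\gamma=\lambda t\varphi'$. So (ii) follows from the first inequality in (3.12).

For (iii), we have from (3.12) that

$$Pred=\tfrac12d^TBd+\lambda\|d\|^2\ge\tfrac12(h+2\lambda)t^2\ge\tfrac14(\tau s)^{p-1}t.$$

Also $f(x)-Pred=\frac12w^2+\psi-\psi't+\frac12ht^2$, whence

$$Ared-Pred=wD-\tfrac12D^2-\tfrac12e\varphi''t^2+\big[\psi-\psi't+\tfrac12\psi''t^2-\psi(v-t)\big].$$

The bracket is nonnegative because $\psi''$ increases on $(0,\infty)$. With constants independent of $J$,

$$|e|+|w|\le C(1+J)s^m,\qquad \varphi''\le CJs^{m-2},\qquad D\le CJs^{m-2}t^2.$$

Therefore $Ared-Pred\ge-CJ(1+J)s^{p-2}t^2$, which proves (iii). □

For a sufficiently large $j_0\ge1$, depending only on $f$, our starting points form the open set

$$\Omega=\bigcup_{j\ge j_0}\big\{(u,v):\ q^5s_j<v<s_j,\ \ |u-\varphi(v)|<s_j^{p-1}\big\}.$$

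It contains points arbitrarily close to the minimizer.

**Lemma 3.3.** *Let $x_1\in\Omega$, and let each $x_{k+1}$ be either $x_k$ or $x_k-(\nabla^2f(x_k)+\lambda_kI)^{-1}g_k$ with some $\lambda_k\ge0$. Then $v_k$ is nonincreasing, and no stage after the initial one is skipped. The first iterate of each stage that is reached satisfies*

$$v>q^5s,\qquad |e|\le s^{p-1}, \tag{3.13}$$

*and all iterates of that stage satisfy*

$$-s^{p-1}-D(s,v_k)\le e_k\le s^{p-1}. \tag{3.14}$$

*In particular, Lemma 3.2 applies at every iterate.*

*Proof.* We use induction. The point $x_1$ satisfies (3.13), which implies (3.14). Since $D(s,v_k)\le2Js^m$, (3.14) implies (3.7). Thus $q^5v_k\le v_{k+1}\le v_k$, and (3.9) and (3.5) preserve (3.14) within the stage.

Suppose that the next stage is reached. Its first iterate has $v>q^5\tau s=q^{19}s$. The first iterate with $v\le q^8s$ has $v>q^{13}s$. The steps taken between these two iterates have $D=0$, and their values of $t$ sum to at least $(q^{13}-q^{14})s$. By Lemma 3.2(ii), the product of their factors $\beta$ is at most

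$$\Big(1+cs^{1-p}\sum t\Big)^{-1}\le Cs^{p-2}.$$

So (3.9) shows that the first iterate of the next stage has $|e|\le Cs^{p+m-2}$. Since $m>1$, this is at most $(\tau s)^{p-1}$ for $j\ge j_0$. □

We call an iteration of a stage a *floor iteration* if $v_k>q^6s$. There $D(s,v_k)=0$, so (3.14) and (3.8) give

$$cs^{p-1}\le\|g_k\|\le Cs^{p-1}. \tag{3.15}$$

If the stage is completed, then by (3.13) its accepted floor iterations satisfy

$$\sum\|d_k\|\ge(q^5-q^6)s. \tag{3.16}$$

## 4 Local convergence

In this section $f$ is given by (3.3), $x_1\in\Omega$ and $B_k=\nabla^2f(x_k)$. Since $B_k$ is positive definite, the solution of (1.2) is the Newton step $d(0)$ if that step is feasible. Otherwise it is a step $d(\lambda)$ of length $\Delta_k$ with $\lambda>0$ (see [7]). So Lemma 3.3 applies.

Let $K(\varepsilon)$ be the first index with $\|g_k\|\le\varepsilon$, or $\infty$ if there is none. We begin with the upper bounds.

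**Theorem 4.1.** *Let $J,\Lambda>0$ be arbitrary, and let (1.2) be solved exactly. For any initial radius and any admissible parameters, as $\varepsilon\to0$:*

*(i) the traditional algorithm (1.3)–(1.4) has $K(\varepsilon)=\Theta(\log(1/\varepsilon))$;*

*(ii) Algorithm 2.1 with a slow gauge has $K(\varepsilon)=\Theta(\log(1/\varepsilon))$;*

*(iii) Algorithm 2.1 with $\omega(y)=y^\alpha$, $\alpha>0$, has $K(\varepsilon)=O(\log^2(1/\varepsilon))$.*

*In all cases $x_k\to0$, and in cases (i) and (ii) the convergence is R-linear.*

*Proof.* In stage $j$ we have $s_j^p\le\|g_k\|\le s_j$ and $cs_j\le\|x_k\|\le Cs_j$. No stage is skipped, so $K(\varepsilon)\ge c\log(1/\varepsilon)$. It remains to show that every index $k$ in stage $j$ is $O(j)$ in cases (i) and (ii), and $O(j^2)$ in case (iii).

By Lemma 3.2 there is $\delta_0\in(0,1)$ such that the Newton step is always longer than $\delta_0s$, and

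$$\|d_k\|\le\delta_0s\quad\Longrightarrow\quad r_k>c_2. \tag{4.1}$$

Thus $\|d_k\|\ge\min\{\Delta_k,\delta_0s\}$. An accepted step lowers $v$ by at least $c\|d_k\|^2/s$. Therefore:

(∗) For each fixed $\theta>0$, the number of accepted steps with $\Delta_k\ge\theta s$ in a stage is bounded independently of the stage.

Consider the traditional algorithm. By (1.4) and (4.1), a reduction in stage $i$ leaves a radius of at least $c_3\delta_0s_i$. Hence $\Delta_k\ge cs_j$ throughout stage $j$. By (∗), at most $Cj$ iterations before $k$ have ratio greater than $c_2$. If $U$ is the number of the others, then $cs_j\le\Delta_k\le\Delta_1c_1^{Cj}c_4^U$. So $U\le Cj$, which proves (i).

Now consider Algorithm 2.1. By (4.1), a reduction in stage $i$ leaves a multiplier of at least $c_5\delta_0s_i/\omega(s_i)$. So throughout stage $j$,

$$\mu_k\ge c\min_{1\le i\le j}\frac{s_i}{\omega(s_i)}\ge cs_j. \tag{4.2}$$

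Call an iteration *short* if $\Delta_k\le c_5\delta_0s_j$, and *long* otherwise. A short iteration is accepted, multiplies $\mu_k$ by $c_6$, and has $\mu_k\le s_j/\omega(s_j^p)$. By (4.2), a block of consecutive short iterations in stage $j$ has length at most

$$L_j=C+C\log\max_{1\le i\le j}\Big(\tau^{j-i}\frac{\omega(s_i)}{\omega(s_j^p)}\Big).$$

A rejected iteration has $\Delta_k>\delta_0s_j$, so it is followed by a long one. Hence each maximal block of short iterations either begins the stage or follows an accepted long iteration. By (∗), stage $j$ contains at most $CL_j$ accepted steps.

If $A$ accepted and $U$ rejected steps precede iteration $k$, then $cs_j\le\mu_k\le\mu_1c_6^Ac_5^U$. Thus $U\le C(A+j)$, and

$$k\le C\sum_{i\le j}L_i.$$

For $\omega(y)=y^\alpha$ we have $L_j\le Cj$, which proves (iii). If $\omega$ is slow, we apply (2.2) $\lceil\log_2(pj/i)\rceil$ times and obtain

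$$\omega(s_i)/\omega(s_j^p)\le C(j/i)^C\le C(1+j-i)^C.$$

Then $L_j$ is bounded, which proves (ii). □

For the lower bounds we choose the parameters of $f$ as

$$J=\frac6\delta,\qquad \Lambda=\frac{2J^2\max\chi'}{\eta\,\tau^{p-2}},\qquad\text{where}\quad 1+\eta=\frac{1-q^4}{1-q^3}. \tag{4.3}$$

Thus neither $f$ nor $\Omega$ depends on the algorithm. We allow the following class of iterations.

**Definition 4.1.** *Let $\omega$ be a gauge and $\Gamma\ge1$. An $(\omega,\Gamma)$-run is a sequence with $\Delta_k=\mu_k\omega(\|g_k\|)$ such that, for every $k$:*

*(a) $0<\mu_{k+1}\le\Gamma\mu_k$;*

*(b) $d_k=-(B_k+\lambda_kI)^{-1}g_k$ with $\lambda_k\ge0$ and $\|d_k\|\le\Delta_k$, and $\lambda_k=0$ whenever the Newton step is feasible;*

*(c) $x_{k+1}\in\{x_k,\,x_k+d_k\}$ and $f_{k+1}\le f_k$.*

Condition (b) covers exact solutions of (1.2), and also the approximate solver of Nocedal and Yuan [8] used in [4]. The multipliers may decrease arbitrarily fast and need not be bounded. They and the acceptance decisions may be chosen with complete knowledge of $f$.

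Let $N_j$ be the number of iterations in stage $j$ that accept a step or increase the multiplier. For Algorithm 2.1 this is the number of accepted steps.

**Lemma 4.1.** *Let (4.3) hold. If an $(\omega,\Gamma)$-run completes stages $j$ and $j+1$, and $j$ is sufficiently large, then $N=N_j+N_{j+1}$ satisfies*

$$N\,\Gamma^N\ge c\,\frac{\omega(c\,s_j^m/N^2)}{\omega(C\,s_j^{p-1})}. \tag{4.4}$$

*The constants and the threshold for $j$ depend only on $f$.*

*Proof.* Write $s=s_j$. By (3.13) and (c), we have $f_k\le s^p$ from the beginning of stage $j$ on. By (3.9), a trial step in stage $j$ with $D\ge3s^m$ has $e^+\le-2s^m$, so its function value is at least $2s^p$. Hence

$$D<3s^m\quad\text{for every accepted step of stage } j. \tag{4.5}$$

We first find an iterate with a large gradient. The accepted steps of stage $j$ cover $sI$. Take the one given by (3.6), and let it lead from $(u,v)$ to $\bar x=(\bar u,\bar v)$. Then $v\ge s\min I$ and $\bar v<q^6s$. By (3.9) we have $\bar e\le s^{p-1}-cs^m/N^2$, so (3.8) gives

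$$\|g(\bar x)\|\ge cs^m/N^2. \tag{4.6}$$

By the choice of $I$, the integral of $\varphi''$ over the part of the first bend below $v$ is at least $Js^{m-1}/2$. This bend lies at least $\delta s$ above $q^7s$. So $\bar v\le q^7s$ would imply $D(v,\bar v)\ge J\delta s^m/2=3s^m$, contrary to (4.5). Therefore

$$q^7s<\bar v<q^6s.$$

Next we show that the Newton step at $\bar x$ cannot be accepted. Put $\xi=q^6-\bar v/s$. Then $D(s,\bar v)\le J\xi s^m$ and $\varphi''(\bar v)=Js^{m-2}\sigma'(\xi)$. It follows from (3.14), (3.1) and (4.3) that

$$-\bar e\,\varphi''(\bar v)\le\big(J^2\xi\sigma'(\xi)+Cs^{m-1}\big)s^{p-2}\le\eta(\tau s)^{p-2}\le\eta\,\psi''(\bar v).$$

Thus $h\le(1+\eta)\psi''$, and the Newton step has $t=\psi'/h\ge(1-q^3)\bar v$. It starts above the second bend and ends below $q^9s$, which is at least $\delta s$ below that bend. So it has $D\ge J\delta s^m=6s^m$, and (4.5) excludes it.

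Let $k$ be the iteration at which the run leaves $\bar x$. We have shown that $\lambda_k>0$. By (b) the Newton step is infeasible, so $\Delta_k<s$ by Lemma 3.2(i). With (4.6) this gives

$$\mu_k\le s/\omega(cs^m/N^2). \tag{4.7}$$

On the other hand, by (3.16) some floor iteration $l$ of stage $j+1$ has $\Delta_l\ge\|d_l\|\ge cs/N$. By (3.15),

$$\mu_l\ge\frac{cs}{N\,\omega(Cs^{p-1})}. \tag{4.8}$$

The multiplier increases at most $N$ times between iterations $k$ and $l$, so $\mu_l\le\Gamma^N\mu_k$. Now (4.4) follows from (4.7) and (4.8). □

**Theorem 4.2.** *Let $p>2$, let $f$ be given by (3.3) and (4.3), and let $x_1\in\Omega$. Let $\omega(y)=y^\alpha$ with $\alpha>0$, and let $\Gamma\ge1$. There is $c>0$ such that, for all sufficiently small $\varepsilon$, every $(\omega,\Gamma)$-run from $x_1$ satisfies*

$$K(\varepsilon)\ge c\log^2(1/\varepsilon). \tag{4.9}$$

*For Algorithm 2.1 with this gauge and exact solutions of (1.2), both $K(\varepsilon)$ and the number of accepted steps before it are $\Theta(\log^2(1/\varepsilon))$, and for large $k$,*

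$$\exp(-C\sqrt k)\le\|x_k\|\le\exp(-c\sqrt k). \tag{4.10}$$

*Proof.* For this gauge, (4.4) becomes

$$N^{1+2\alpha}\,\Gamma^N\ge c\,\tau^{-\alpha(m-1)j}.$$

Taking logarithms shows that $N_j+N_{j+1}\ge cj$ for all large $j$ for which both stages are completed. So if iteration $k$ is in a sufficiently late stage $j$, then

$$k\ge\sum_{i<j}N_i\ge cj^2. \tag{4.11}$$

If $\|g_k\|\le\varepsilon$, then $s_j^p\le\varepsilon$, that is, $j\ge c\log(1/\varepsilon)$. This proves (4.9).

Algorithm 2.1 generates an $(\omega,c_6)$-run in which the $N_i$ count accepted steps. The proof of Theorem 4.1 gives $k\le Cj^2$ in stage $j$. Together with (4.11) and $c\tau^j\le\|x_k\|\le C\tau^j$, this proves the remaining statements. □

In particular, the Fan–Yuan algorithm is not R-linearly convergent on a problem on which the traditional algorithm is. Since the bound counts accepted steps, skipping repeated rejections does not remove the loss. The same lemma identifies the gauges that avoid it.

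**Theorem 4.3.** *Let $f$ and $x_1$ be as in Theorem 4.2. For a gauge $\omega$ the following are equivalent:*

*(i) $\omega$ is slow;*

*(ii) Algorithm 2.1 with exact solutions of (1.2) has $K(\varepsilon)=O(\log(1/\varepsilon))$;*

*(iii) for some $\Gamma$, some $(\omega,\Gamma)$-run from $x_1$ has $K(\varepsilon)=O(\log(1/\varepsilon))$.*

*Proof.* Theorem 4.1 shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). All iterations in stages up to $j$ precede the index $K(s_j^p/2)=O(j)$. Hence every stage is completed, and $\sum_{i\le j}N_i\le Cj$.

Choose $a$, $b$ and $\theta>1$ with $m<a<b<p-1$ and $b=\theta^2a$. For every large real number $R$, averaging gives an integer $j\in[R,\theta R]$ with $N_j+N_{j+1}\le C$, where $C$ is independent of $R$. For this $j$, (4.4) and the monotonicity of $\omega$ give

$$\omega(\tau^{a\theta R})\le\omega(s_j^a)\le C\,\omega(s_j^b)\le C\,\omega(\tau^{a\theta^2R}).$$

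Thus $\omega(y)\le C\omega(y^\theta)$ for all small $y$. Applying this $i$ times, where $\theta^i\ge2$, bounds $\omega(y)/\omega(y^2)$ near zero. On the rest of $(0,1]$ the ratio is bounded by monotonicity. □

By Lemma 3.1, the function in these theorems has any prescribed finite smoothness if $p$ is large enough. It is not analytic, and we do not know whether the same separation occurs for a polynomial. Definition 4.1 does not cover truncated conjugate gradient steps or nonmonotone acceptance tests.

## 5 Examples with radius not converging to zero

With gentle bends, the functions of Section 3 show that (2.4) is sharp for every $p>2$.

**Theorem 5.1.** *Let $p>2$ and $c_2\in(0,1)$. Define $f$ by (3.3) with $\Lambda=1$ and with $J$ so small that $\kappa<1-c_2$ in Lemma 3.2. Apply Algorithm 2.1 with $\omega(y)=y$, exact Hessians and exact solutions of (1.2), from any $x_1\in\Omega$. Then every step is accepted, $x_k\to0$, and*

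$$0<\limsup_{k\to\infty}\ \Delta_k\,f_k^{\,1/2-2/p}<\infty. \tag{5.1}$$

*Hence $\Delta_k$ does not converge to zero if $p=4$, and $\{\Delta_k\}$ is unbounded if $p>4$.*

*Proof.* Lemma 3.2 gives $r_k>c_2$ for all $k$. So every step is accepted and $\mu_k$ is nondecreasing. Theorem 4.1 gives $x_k\to0$, and Theorem 2.1 gives the upper bound in (5.1).

Consider a late stage, and let $l$ be its last floor iteration. We claim that

$$\mu_l\ge cs^{2-p}. \tag{5.2}$$

Let $\delta_0$ be as in (4.1). If some floor iteration has $\Delta_k>\delta_0s$, the claim follows from (3.15). Otherwise every floor iteration multiplies $\mu_k$ by $c_6$. Summing over these iterations and using (3.15) and (3.16), we get

$$(q^5-q^6)s\le\sum\Delta_k\le C\mu_ls^{p-1}\sum_{i\ge0}c_6^{-i},$$

which again gives (5.2).

By (5.2) and (3.8), $\Delta_k\ge cs$ from iteration $l$ to the end of the stage. By (∗), the interval $sI$ is therefore covered by a bounded number of steps. By (3.6) and (3.9), one of these steps ends at an iterate $x_k$ with

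$$\|g_k\|\ge|e_k|\ge cs^m-s^{p-1}\ge\tfrac12cs^m.$$

There $\Delta_k\ge\mu_l\|g_k\|\ge cs^{2-m}$, while $cs^p\le f_k\le Cs^p$. Since $(2-m)/p=2/p-1/2$, the lower bound in (5.1) follows. □

These runs satisfy every hypothesis of [4, Theorem 4.1] except that $\nabla^2f(0)=\mathrm{diag}(1,0)$ is singular.

At the threshold $p=4$ there is also a polynomial example, for one starting point and one value of $c_6$, that can be checked by hand. Let

$$f(u,y,z)=16(u-yz)^2+y^4+z^4,\qquad e=u-yz,\qquad H=\begin{pmatrix}12y^2&-32e\\-32e&12z^2\end{pmatrix}.$$

The origin is the only stationary point. The Hessian form is $32(\nabla e^Td)^2+(d_y,d_z)H(d_y,d_z)^T$, so it is positive definite whenever $H$ is. The Newton step is determined by

$$e+\nabla e^Td=0,\qquad H(d_y,d_z)^T=-4(y^3,z^3)^T,$$

and it leads to $e^+=-d_yd_z$. Put $\rho=\sqrt{2/3}$, $\theta=2\rho/3$, and

$$P=\big(\tfrac94\rho,\tfrac32,\tfrac32\rho\big),\qquad Q=\big(\tfrac34\rho,1,\rho\big),\qquad T(u,y,z)=(\theta^2u,\theta z,\theta y).$$

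**Table 1.** The Newton steps at $P$ and $Q$ (exact values)

| Point | $e$ | $H_{11},H_{12},H_{22}$ | $(d_y,d_z)$ | Next point | $Pred$ | $Ared$ |
|---|---|---|---|---|---|---|
| $P$ | $0$ | $27,\ 0,\ 18$ | $(-1/2,-\rho/2)$ | $Q$ | $702/144$ | $749/144$ |
| $Q$ | $-\rho/4$ | $12,\ 8\rho,\ 8$ | $(-1/3,0)$ | $TP$ | $108/81$ | $119/81$ |

Both matrices $H$ are positive definite, and both ratios exceed one. Since $f(Tx)=\theta^4f(x)$, Newton's method from $x_1=TP$ gives $x_{2i-1}=T^iP$ and $x_{2i}=T^iQ$. For $i\ge1$ its steps satisfy

$$\|d_{2i-1}\|=\theta^i\big(\tfrac5{12}+\tfrac32\theta^{2i}\big)^{1/2}\in\big(\tfrac12\theta^i,\ \theta^i\big),\qquad \|d_{2i}\|<\tfrac12.$$

With $G=\|g(P)\|<16$, the gradients satisfy

$$\|g_{2i-1}\|=\theta^{3i}G,\qquad \|g_{2i}\|\ge8\rho\,\theta^{2i}>6\theta^{2i}.$$

Now run the Fan–Yuan algorithm from $x_1$ with exact Hessians, $c_6=\theta^{-2}=27/8$ and $\mu_1=\theta^{-2}/G$. Suppose that $\mu_{2i-1}=\theta^{-2i}/G$. Then $\Delta_{2i-1}=\theta^i$, so the Newton step is taken and the multiplier increases. Hence $\Delta_{2i}>6c_6/G>1$, so the next Newton step is taken and the multiplier is unchanged. By induction, the iterates converge linearly to the minimizer, every step is an accepted Newton step, and $\Delta_k>1$ for every even $k$.
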